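# Near-Optimal Data Aggregation for Linear Demand Prediction in Polynomial Time

Claude

*Autonomous unpublished manuscript*

We consider linear demand prediction for many items with short sales histories. An aggregated model estimates some coefficients per item, some per cluster, and the rest for the whole department, but the best such model is unknown. We show that a large catalog makes this knowledge nearly unnecessary. Suppose that each item has $m$ observations on $d$ centered Gaussian features with known covariance, that the noise is Gaussian with known variance $\sigma^2$, and that the signal has standard deviation at most a known $R$. For every fixed $\delta>0$, our algorithm has average generalization error at most $1+\delta$ times that of the best aggregated least-squares estimator with $k$ clusters and at most $(1-\delta)m$ item-level features. It requires $m\ge C\log(kmR/\sigma)$, whatever the value of $d$. The required number of items and the running time per item are polynomial in $d$, $k$, $m$, and $R/\sigma$, with a large degree that depends on $\delta$. The coefficients are otherwise arbitrary: no aggregated model has to be correct, and clusters need not be separated. For sub-Gaussian data, an analogous bound holds with $m$ replaced by a constant fraction of $m$ in the benchmark.

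*Key words:* demand prediction, data aggregation, oracle inequality, stochastic localization

## 1. Introduction

A retailer with a large catalog has a great deal of sales data in total and little about any single product. The usual remedy is to let products share regression coefficients. Cohen et al. (2022) formalize this practice with a model in which each feature acts at the department, cluster, or item level. Their data aggregation with clustering (DAC) algorithm learns the levels and the clusters, and they quantify the gain from using the correct structure.

This gain matters most when histories are short, and three obstacles then arise. First, DAC begins with a separate regression for each item, which requires at least as many observations as features. Second, its analysis assumes that an aggregated model holds exactly, whereas a retailer mainly wants the best compromise between bias and variance. Third, there are exponentially many choices of levels and clusters, and the two choices are entangled. Item-level variation hides the clusters, and undetected clusters make a feature look item-level.

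We ask whether an efficient method can nevertheless predict as well as the best aggregated model. For linear demand and a polynomially large catalog, it can come within any fixed factor $1+\delta$ in the Gaussian case.

### 1.1. Main Results and Contributions

We introduce *data aggregation by localization* (DAL) and prove an oracle inequality for it (Theorem 1). The benchmark is the best bias–variance tradeoff over all partitions into $k$ clusters and all subspaces of item-level coefficients, up to a dimension proportional to $m$. We assume sub-Gaussian data, known second moments of the features and the noise, and coefficients with a known bound. The features may be arbitrarily correlated.

In the Gaussian case, DAL is within a factor $1+\delta$ of every aggregated least-squares estimator with $d_n\le(1-\delta)m$ item-level features (Corollary 1). Such an estimator needs more than $d_n$ observations per item even when it is told the structure. DAL needs only the larger of $d_n/(1-\delta)$ and a logarithmic term.

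The main new step is a rule for revealing a coefficient vector through noise. It resolves the clusters while revealing only $O(\log k)$ information about the item-level coefficients, even if these are numerous and large. Proposition 2 shows that logarithmic histories and a catalog polynomial in $R/\sigma$ are necessary. It also shows that outputting a near-optimal structure, rather than matching its accuracy, is as hard as approximating $k$-means. Our contribution is theoretical, and we do not propose DAL as a practical procedure.

### 1.2. Related Literature

**Data aggregation and multi-task regression:** Pooling across products is studied by Baardman et al. (2017), Cohen et al. (2022), and Gupta and Kallus (2022). Tang and Song (2016) and Li and Li (2026) fuse coefficients feature by feature. The rates of the latter count departures from the most common value, so a feature with balanced clusters costs about as much as an item-level feature. Duan and Wang (2023) treat clustered and low-rank coefficients separately, and their clustering guarantee assumes separated centers. Shared-subspace methods (Tripuraneni et al. 2021) apply to the three-level model with rank $d_n+k$, and so pay $k$ rather than $\log k$ per item.

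**Mixtures of regressions:** Without item-level features, the exact model is a mixture of regressions. Kong et al. (2020) cluster separated tasks that have about $\sqrt k$ observations each. Liu and Li (2022) and Diakonikolas and Kane (2025) estimate high-order moments implicitly. Building on this idea, Cao et al. (2026) learn mixtures of Gaussian regressions in polynomial time, and Tuan and Hiep (2026) do so for Gaussian location mixtures. Our Lemma 4 adapts the moment recursion and the Hermite expansion of this literature. These results do not accommodate item-level coefficients, since discretizing them takes a number of components exponential in $d_n$. We know of no earlier polynomial-time method with our guarantee, even when the three-level model is exact.

**Localization:** Observing a vector through Gaussian noise, at a rate given by its inverse covariance, is the stochastic localization of Eldan (2013). Its entropy cost is studied by Eldan (2020) and El Alaoui and Montanari (2022). Charging unexplained variance to an entropy budget is the pinning argument of Montanari (2008). We use a regularized, averaged version of this process and split its cost between clusters and item-level directions.

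**Structure of the paper.** Section 2 gives the model, Section 3 the algorithm, and Section 4 the guarantees. Section 5 concludes. All proofs are in the Appendix.

## 2. Model

There are $n$ items with fixed unknown coefficients $\beta_i\in\mathbb R^d$. We observe
$$Y_{i,j}=X_{i,j}'\beta_i+\epsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,m .$$

**ASSUMPTION 1.** *(a) The pairs $(X_{i,j},\epsilon_{i,j})$ are i.i.d. copies of $(X,\epsilon)$, with $X$ independent of $\epsilon$. The matrix $\Sigma=\mathbb E XX'$ is positive definite, $\mathbb E\epsilon=0$, and $\mathbb E\epsilon^2=\sigma^2>0$.*

*(b) The sub-Gaussian norms satisfy $\|v'X\|_{\psi_2}\le h\sqrt{v'\Sigma v}$ for all $v$, and $\|\epsilon\|_{\psi_2}\le h\sigma$.*

*(c) $\beta_i'\Sigma\beta_i\le R^2$ for all $i$, where $R\ge\sigma$. The quantities $\Sigma,\sigma,h,R$ are known.*

The *Gaussian case* means that $X\sim N(0,\Sigma)$ and $\epsilon$ is normal. We replace $X$ by $\Sigma^{-1/2}X$ and $\beta_i$ by $\Sigma^{1/2}\beta_i$, so that $\Sigma=I$ from now on. The average generalization error of a method $\pi$ is then
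$$\mathsf e(\pi)=\sigma^2+\frac1n\sum_{i=1}^n\mathbb E\|\hat\beta_i(\pi)-\beta_i\|^2 .$$

Fix $k\ge2$. A *structure* is a linear subspace $S\subseteq\mathbb R^d$ together with a map $\mathcal C$ from items to $\{1,\dots,k\}$. Its squared bias is
$$\rho(S,\mathcal C)=\min_{\mu_1,\dots,\mu_k}\frac1n\sum_{i=1}^n\operatorname{dist}^2(\beta_i,\mu_{\mathcal C(i)}+S).$$
The cluster means attain the minimum, and they have norm at most $R$.

The structures of Cohen et al. (2022) are the *feature-based* ones. There, $S$ is spanned by the columns of the original $\Sigma^{1/2}$ indexed by the set $D_n$ of item-level features. Department-level features impose further linear constraints on the $\mu_c$, which can only increase the bias. The *aggregated estimator* is least squares subject to all these constraints.

We measure the tradeoff between aggregation and flexibility by
$$\psi_M(\rho,s)=\rho+(\sigma^2+\rho)\frac{s}{M-s},\qquad 0\le s<M .$$
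The second term is the variance from fitting $s$ item-level coefficients to $M$ observations. In the Gaussian case, an aggregated estimator has error at least $\sigma^2+\psi_m(\rho(S,\mathcal C),\dim S)$ (Appendix B.4).

We count arithmetic operations on real numbers. Gaussian sampling, exponentials, and eigendecompositions are treated as polynomial-time primitives.

## 3. Data Aggregation by Localization

DAL builds a list of *flats* (affine subspaces) and lets each item choose among them. Put
$$L=\log(kmR/\sigma),\qquad \varsigma=C_3\sigma^2\sqrt{L/m},\qquad M=m/\kappa ,$$
with $\kappa$ as in Lemma 1. The constants $\eta\in(0,1/10]$, $C_1$, $C_2$, and $C_3$ depend only on $\delta$ and $h$, and they are chosen in this order. The notation $O(\cdot)$ hides absolute constants.

Let $m_1=\lfloor\eta^2m\rfloor$. Each item has $m_1$ *validation* observations, $m_1$ *reserved* observations, and $m_0=m-2m_1$ *fitting* observations. Consider an item with coefficient $\beta$. For a flat $F$, let $\hat\beta_F$ be the least-squares fit over $F$ on the fitting observations, projected onto the ball of radius $R$. Write $e_F=\|\hat\beta_F-\beta\|^2$, and let $\hat e_F$ be the mean squared validation residual minus $\sigma^2$. Given a list, the item's *pilot* $g$ is the fit with the smallest $\hat e_F$.

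**LEMMA 1.** *There is $\kappa=\kappa(h)\ge1$, with $\kappa=1$ in the Gaussian case, such that the following holds for all $\eta$ and $C_2$ and all sufficiently large $C_3$. Let $m\ge C_3^2L$ and $\|\beta\|\le R$. Fix a list of at most $e^{C_2L}$ flats, each of dimension at most $(1-\eta)M$. With probability at least $1-e^{-C_2L}$, every $F$ in the list satisfies*
$$e_F\le(1+6\eta)\,\psi_M\big(\operatorname{dist}^2(\beta,F),\dim F\big)+\eta\varsigma,\qquad |\hat e_F-e_F|\le\eta(e_F+\varsigma).$$

A list of polynomial length is therefore cheap to use. The next result improves a list. If the pilots have squared error of order $r$, it finds flats that are optimal up to a small fraction of $r$, when each item-level dimension has a price $\gamma$.

**PROPOSITION 1.** *There is $C_1=C_1(\eta,h)$ with the following property. Let $0<\gamma\le r$. Let $(\beta,g,c)$ be random, with $\|\beta\|,\|g\|\le R$, $c\in\{1,\dots,k\}$, and*
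$$\mathbb E\big[\|\beta-g\|^2\,\mathbf 1\{\|\beta-g\|^2>2r\}\big]\le\eta^2r. \tag{1}$$
*Suppose that each independent copy reveals $g$ and $m_1\ge C_1(1+\sigma^4/r^2)\log k$ fresh observations with coefficient $\beta$. A polynomial-time procedure uses at most $(dk(1+R^2/\gamma))^{C_1}$ copies and returns a subspace $T$ and a set $\mathcal A$ of at most $k^{C_1}$ points. For every subspace $S$ and all $\mu_1,\dots,\mu_k$ of norm at most $R$,*
$$\mathbb E\min\Big\{r,\ \min_{a\in\mathcal A}\operatorname{dist}^2(\beta,a+T)+\gamma\dim T\Big\}\le\mathbb E\operatorname{dist}^2(\beta,\mu_c+S)+\gamma\dim S+O(\eta r). \tag{2}$$
*The expectation on the left is over the output and an independent copy of $\beta$.*

The idea is to reveal a random pilot through Gaussian noise whose precision grows at the rate $(V+\gamma I)^{-1}$, where $V$ is the current average posterior covariance. All directions with variance well above $\gamma$ then yield information at about the same rate. The cluster label can supply only $\log k$ in total, so after a short time few of these directions are due to the clusters. In that time, the item-level directions yield only $O(\eta^{-1}\log k)$. The revealed information can thus be replaced by polynomially many centers. Around these centers the problem is bounded in a suitable norm, and moments of order $\log k$ resolve it.

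To apply the proposition, we group items by their current error. Let $r_j=(1+\eta)^j\varsigma$ for $j=0,\dots,j_0$, where $j_0$ is the first index with $r_{j_0}\ge6R^2$. An item's *stratum* is the smallest $j$ with $r_j\ge\varsigma+\min_F\hat e_F$, or $j_0$ if there is none.

---

**Algorithm 1 DAL**

**Input:** The data, $k$, $\delta$, and the known quantities in Assumption 1.

1. Start with the list containing only the flat $\{0\}$.
2. Draw a batch of items uniformly with replacement. Compute their pilots and strata.
3. For each stratum $j$ with enough items, run the procedure of Proposition 1 on the reserved observations, with $r=r_j$ and $\gamma=(\sigma^2+r_j)/M$.
4. For each output with $\dim T\le(1-\eta)M$, add the flats $a+T$, $a\in\mathcal A$, to the list.
5. Perform Steps 2–4 a total of $\lceil4L/\delta\rceil$ times.

**Output:** The pilot of every item under the final list.

---

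## 4. DAL's Theoretical Properties

**THEOREM 1.** *Let Assumption 1 hold, and fix $\delta\in(0,1/2)$. There is $C=C(\delta,h)$ such that, if*
$$m\ge C\log(kmR/\sigma)\qquad\text{and}\qquad n\ge(dkmR/\sigma)^C,$$
*then DAL uses at most $n(dkmR/\sigma)^C$ operations and*
$$\mathsf e(\mathrm{DAL})-\sigma^2\le(1+\delta)\min_{(S,\mathcal C):\ \dim S\le(1-\delta)M}\psi_M\big(\rho(S,\mathcal C),\dim S\big)+C\sigma^2\sqrt{\frac Lm}.$$
*Here $M=m$ in the Gaussian case and $M=m/\kappa(h)$ in general.*

Suppose, for example, that the three-level model is exact in the Gaussian case, with $d_n\le(1-\delta)m$. The leading term is then at most $(1+\delta)\sigma^2d_n/(m-d_n)$. The department- and cluster-level features do not enter the bound, however many there are. More generally, DAL competes with aggregated estimators whose structure is chosen in hindsight.

**COROLLARY 1.** *In the Gaussian case, under the conditions of Theorem 1 with a larger $C$, DAL run with accuracy $\delta/2$ satisfies*
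$$\mathsf e(\mathrm{DAL})\le(1+\delta)\,\mathsf e(\mathrm{Agg})$$
*for every aggregated estimator with $k$ clusters and at most $(1-\delta)m$ item-level features. Its levels and clusters may be chosen with knowledge of $\beta_1,\dots,\beta_n$.*

The theorem also covers item-level coefficients on unknown linear combinations of features, because $S$ is any subspace. If the cluster-level features use $q$ different partitions, it applies to their common refinement, with $k^q$ in place of $k$. We next explain three features of the guarantee.

**PROPOSITION 2.** *Consider the Gaussian case with $\Sigma=I$.*

*(a) If $d\ge k\ge16$, every method has $\mathsf e-\sigma^2\ge\frac14\min\{R^2,\sigma^2\log k/(2m)\}$ on some instance with $\rho(\{0\},\mathcal C)=0$, whatever the value of $n$.*

*(b) If $d\ge2m$, every method has $\mathsf e-\sigma^2\ge R^2/(2n)$ on some instance with $\rho(\{0\},\mathcal C)=0$.*

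*(c) Suppose that an algorithm with the resources of Theorem 1 outputs, with probability $2/3$, a feature-based structure with $k$ clusters whose value $\sigma^2+\psi_m$ is within a factor $1+\delta$ of the least such value. Then Euclidean $k$-means on points in $\{0,1\}^q$ has a randomized polynomial-time $(1+2\delta)$-approximation.*

The approximation problem in (c) is NP-hard for small $\delta$ (Awasthi et al. 2015). DAL avoids it by using more than $k$ flats. Part (a) shows that a remainder of order $\sigma^2\log k/m$ is unavoidable. We do not know whether our remainder $\sigma^2\sqrt{L/m}$ can be reduced to that order.

## 5. Conclusion

With Gaussian data, logarithmic histories, and a polynomially large catalog, not knowing the aggregation levels and the clusters costs only a factor $1+\delta$ in prediction error. This holds against every aggregated model with at most $(1-\delta)m$ item-level features, whether or not any such model is correct. The guarantee is an average over items and concerns linear demand. Nonlinear link functions, the optimal remainder, and a practical polynomial degree remain open.

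## Appendix A: Auxiliary Results

We write $N,N'$ for independent standard Gaussian vectors, $\mathcal I$ for mutual information, and $\|\cdot\|_*$ for the nuclear norm. Tensors carry the Euclidean norm.

### A.1. Truncated Traces

Fix $\gamma>0$. For $V\succeq0$, let $\Theta(V)=\sum_j\min\{\lambda_j(V),\gamma\}$. Let $P_V$ project onto the eigenvectors of $V$ with eigenvalue at most $\gamma$. By Ky Fan's principle,
$$\Theta(V)=\min_T\{\operatorname{tr}(P_{T^\perp}V)+\gamma\dim T\}, \tag{3}$$
and the minimum over subspaces $T$ is attained at $P_{T^\perp}=P_V$. Hence $\Theta$ is monotone and subadditive. Also $\Theta(V)\le\min\{\operatorname{tr}V,\gamma\operatorname{rank}V\}$, and $\Theta(xV)\le x\Theta(V)$ for $x\ge1$. Comparing eigenvalues gives
$$\tfrac12\Theta(V)\le\gamma\operatorname{tr}[V(V+\gamma I)^{-1}]\le\Theta(V),\qquad P_V\preceq2\gamma(V+\gamma I)^{-1}. \tag{4}$$

### A.2. Gaussian Observations

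Let $U$ be a bounded random vector and $c$ a label with finitely many values. For $\Lambda\succeq0$, put $Z_\Lambda=\Lambda^{1/2}U+N$ and
$$V(\Lambda)=\mathbb E\operatorname{Cov}(U\mid Z_\Lambda),\quad W(\Lambda)=\mathbb E\operatorname{Cov}(U\mid Z_\Lambda,c),\quad B(\Lambda)=V(\Lambda)-W(\Lambda).$$
The law of total covariance gives $B(\Lambda)\succeq0$. It also gives $W(\Lambda)\preceq\mathbb E(U-\mu_c)(U-\mu_c)'$ for any vectors $\mu_c$. Two observations with independent noises and precisions $\Lambda$ and $H$ are equivalent to one with precision $\Lambda+H$. Thus $V(\Lambda)$ is nonincreasing in $\Lambda$.

The identity of Guo et al. (2005) states that
$$\tfrac{d}{dt}\mathcal I(U;\sqrt tU+N)=\tfrac12\mathbb E\|U-\mathbb E[U\mid\sqrt tU+N]\|^2 .$$
Apply it to $H^{1/2}U$, conditionally on $Z_\Lambda$ and then on $(Z_\Lambda,c)$. Since $\mathcal I(U;Z)=\mathcal I(c;Z)+\mathcal I(U;Z\mid c)$, we obtain, along $\Lambda_t=\Lambda+tH$ with $H\succeq0$,
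$$\tfrac{d}{dt}\mathcal I(U;Z_{\Lambda_t}\mid c)=\tfrac12\operatorname{tr}[HW(\Lambda_t)],\qquad \tfrac{d}{dt}\mathcal I(c;Z_{\Lambda_t})=\tfrac12\operatorname{tr}[HB(\Lambda_t)]. \tag{5}$$

### A.3. Random Covers

The next lemma is the random coding argument of rate–distortion theory (Cover and Thomas 2006).

**LEMMA 2.** *Let $(\omega,Z)$ be random, with $\mathbb E\,\mathrm{KL}(P_{Z|\omega}\|Q)\le I_0$, and let $\ell$ take values in $[0,1]$. Draw $Z_1,\dots,Z_K$ from $Q$, independently of each other and of $\omega$. If $K\ge\theta^{-1}e^{(I_0+1)/\theta}$, then $\mathbb E\min_j\ell(\omega,Z_j)\le\mathbb E\ell(\omega,Z)+2\theta$.*

*Proof.* Let $\iota=\log(dP_{Z|\omega}/dQ)$ and $x=(I_0+1)/\theta$. The negative part of $\iota$ has mean at most $1/e$, so $\mathbb P(\iota>x)\le\theta$. Fix $\omega$ and $y$, and put $q=\mathbb P(\ell\le y,\ \iota\le x\mid\omega)$. Then $Q(\ell\le y)\ge qe^{-x}$. By convexity,
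$$\mathbb P\big(\min\nolimits_j\ell(\omega,Z_j)>y\mid\omega\big)\le e^{-q/\theta}\le1-q+\theta .$$
Integrate over $y\in[0,1]$ and over $\omega$. □

### A.4. Clipped Estimates

**LEMMA 3.** *Suppose that we observe $b\ge C_h(1+\sigma^4)/\eta^2$ pairs $(X_j,y_j)$ with $y_j=X_j'u+\epsilon_j$, where $C_h$ is large and depends only on $h$. Put*
$$\bar\xi=\frac1b\sum_jy_jX_j,\qquad q=\frac1b\sum_jy_j^2-\sigma^2,\qquad\xi=\bar\xi\,\mathbf 1\{q\le3\}.$$
*Then $\mathbb E\xi\xi'\preceq9I$ for every $u$. If $\|u\|^2\le2$, then also $\|\mathbb E\xi-u\|\le\eta$.*

*Proof.* Fix a unit vector $z$, and let $w=\|u\|^2+\sigma^2$. For some $h_4$ depending only on $h$, we have $\mathbb Ey_j^4\le h_4w^2$ and $\mathbb E(z'X)^4\le h_4$. Thus $z'\bar\xi$ has mean $z'u$ and variance at most $h_4w/b$. Likewise, $q$ has mean $\|u\|^2$ and variance at most $h_4w^2/b$.

If $\|u\|^2\le6$, then $\mathbb E(z'\bar\xi)^2\le7$. If $\|u\|^2\le2$, Chebyshev's inequality also gives $\mathbb P(q>3)\le\eta^2/7$. The bias bound follows by Cauchy–Schwarz.

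Now let $\|u\|^2>6$. Then $p=\mathbb P(q\le3)\le4h_4w^2/(b\|u\|^4)$. If $\|u\|\le\sigma$, then
$$\mathbb E(z'\xi)^2\le2\|u\|^2p+2h_4w/b\le(6\sigma^4+4\sigma^2)h_4/b\le1 .$$
If $\|u\|>\sigma$, then $p\le16h_4/b$. By Cauchy–Schwarz, $(z'\xi)^2\le(3+\sigma^2)\mathbf 1\{q\le3\}\,b^{-1}\sum_j(z'X_j)^2$. This has mean at most $(3+\sigma^2)\sqrt{h_4p}\le1$. □

### A.5. Posterior Means From Moments

**LEMMA 4.** *Let $\lambda\ge1$ and $\theta\in(0,1/2)$. Suppose that each independent sample has a hidden state and yields $C'(\lambda+\log(1/\theta))$ vectors $\xi_j\in\mathbb R^d$, for a large absolute $C'$. Given the state, these are i.i.d. with mean $U$ and second moment matrix at most $I$. Let $Z=\sqrt\lambda U+N$ and $\varphi(z)=\mathbb E[U\mid Z=z]$.*

*With $(de^\lambda/\theta)^{O(1)}$ samples and operations, one can compute $\hat V\succeq0$ and a function $\hat\varphi$, evaluable at the same cost, such that with probability at least $1-\theta$,*
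$$\|\hat V-\mathbb E\operatorname{Cov}(U\mid Z)\|_*\le\theta,\qquad\mathbb E\|\hat\varphi(Z)-\varphi(Z)\|\le\theta .$$

*Proof.* The assumptions imply $\|U\|\le1$. Let $\mathcal M_t=\mathbb EU^{\otimes t}$ and $p=\lceil8e\lambda+\log_2(400/\theta)\rceil$.

*Step 1: Moments.* Fix an integer $q$. For $t\le p+1$, we construct maps $\Phi_t$ on $(\mathbb R^d)^{\otimes t}$ with at most $q$ orthonormal rows, starting from $\Phi_0=1$. Put
$$\Psi_t=\Phi_{t-1}\otimes I,\qquad\Omega_t=\mathbb E\big[(\Psi_tU^{\otimes t})(\Psi_tU^{\otimes t})'\big].$$
The matrix $\Omega_t$ has order at most $qd$ and trace at most 1. The outer product of $\Psi_t(\xi_1\otimes\dots\otimes\xi_t)$ and $\Psi_t(\xi_{t+1}\otimes\dots\otimes\xi_{2t})$ is unbiased for it, and its entries have second moments at most 1. Polynomially many fresh samples therefore give a symmetric estimate within $1/q$ in operator norm.

Let the rows of $O_t$ be the top $q$ eigenvectors of this estimate, or all of them if there are fewer. Set $\Phi_t=O_t\Psi_t$ and $Q_t=I-O_t'O_t$. Weyl's inequality gives $Q_t\Omega_tQ_t\preceq(3/q)I$. By induction,
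$$I-\Phi_t'\Phi_t=\sum_{j\le t}(\Psi_j'Q_j\Psi_j)\otimes I^{\otimes(t-j)} .$$
For random vectors $x$ and $y$, Cauchy–Schwarz gives $\|\mathbb E\,x\otimes y\|^2\le\|\mathbb Exx'\|_{\rm op}\,\mathbb E\|y\|^2$. Apply this with $x=Q_j\Psi_jU^{\otimes j}$ and $y=U^{\otimes(t-j)}$ to get
$$\|\mathcal M_t-\Phi_t'\Phi_t\mathcal M_t\|\le t\sqrt{3/q}.$$

Estimate $\Phi_t\mathcal M_t$ by a sample mean $v_t$, and put $\hat{\mathcal M}_t=\Phi_t'v_t$. With $q=(e^\lambda/\theta)^{O(1)}$, we obtain $\|\hat{\mathcal M}_t-\mathcal M_t\|\le\theta e^{-2\lambda}/600$ for all $t\le p+1$. Only the $O_t$ and $v_t$ are stored. The recursion evaluates $\Phi_t$ on any product tensor in polynomial time.

*Step 2: Densities.* For $a=0,1$, define
$$f_a(z)=\mathbb E\big[U^{\otimes a}e^{\sqrt\lambda z'U-\lambda\|U\|^2/2}\big]=\sum_{t\ge0}\frac{\lambda^{t/2}}{t!}\,\mathbb E_{N'}\,\mathcal M_{t+a}\big[(z+\mathrm iN')^{\otimes t}\big],$$
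where the brackets contract $t$ indices. Then $f_0$ is the density of $Z$ relative to the law of $N$, and $\varphi=f_1/f_0$.

Wick's formula for complex Gaussians gives $\mathbb E\|\mathcal M[(N+\mathrm iN')^{\otimes t}]\|^2\le2^tt!\,\|\mathcal M\|^2$ for any tensor $\mathcal M$. So the term of order $t$ has $L^2(N)$ norm at most $w_t\|\mathcal M_{t+a}\|$, where $w_t=\sqrt{(2\lambda)^t/t!}$. We have $\sum_tw_t\le\sqrt2e^{2\lambda}$, and $w_t\le2^{-t}$ for $t\ge8e\lambda$.

Define $\hat f_a$ by truncating at $t=p$, substituting $\hat{\mathcal M}$, replacing $\mathbb E_{N'}$ by an average over $n_1$ stored draws, and taking real parts. The first two changes each cost at most $\theta/400$ in $L^2(N)$. The third has expected squared cost $O(e^{4\lambda}/n_1)$. For a polynomial $n_1$, Markov's inequality gives $\|\hat f_a-f_a\|_{L^2(N)}\le\theta/100$.

*Step 3: Division.* Let $\hat\varphi$ be the projection of $\hat f_1/\hat f_0$ onto the unit ball where $\hat f_0>0$, and zero elsewhere. Where $\hat f_0>0$, we have $\hat f_0\|\hat\varphi-\varphi\|\le\|\hat f_1-\hat f_0\varphi\|$. Elsewhere, $f_0\le|\hat f_0-f_0|$. In both cases,
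$$f_0\|\hat\varphi-\varphi\|\le\|\hat f_1-f_1\|+3|\hat f_0-f_0| .$$
Thus $\mathbb E\|\hat\varphi(Z)-\varphi(Z)\|\le4\theta/100$.

Next, $\mathbb E\operatorname{Cov}(U\mid Z)=\mathbb E\xi_1\xi_2'-\mathbb E[(f_0\varphi\varphi')(N)]$. Substituting $\hat f_0$ and $\hat\varphi$ changes this by at most $9\theta/100$ in nuclear norm. Estimate each expectation to within $\theta/10$ by a symmetrized sample mean. Let $\hat V$ be the positive part of the difference, which at most doubles the nuclear distance to a positive semidefinite matrix. Polynomial sample sizes make the total failure probability at most $\theta$. □

## Appendix B: Proofs of Statements

### B.1. Proof of Lemma 1

Put $x=2C_2L+2$ and $\theta=\sqrt{x/m}$. Both $\theta$ and $\theta\sigma^2/\varsigma$ are at most $\sqrt{2C_2+3}/C_3$, which can be made as small as needed. Fix a flat $F=a+T$, and let $t=\dim T$ and $\rho=\operatorname{dist}^2(\beta,F)$. Projection onto the ball only reduces the error.

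In the Gaussian case, Hotelling's distribution shows that the unprojected error is distributed as $\rho+(\sigma^2+\rho)\chi^2_t/\chi^2_{m_0-t+1}$. Laurent and Massart (2000) show that each of the bounds $\chi^2_\nu\le\nu+2\sqrt{\nu x}+2x$ and $\chi^2_\nu\ge\nu-2\sqrt{\nu x}$ fails with probability at most $e^{-x}$. The numerator is then at most $t+4\theta m$. Since $m-t\ge\eta m$, the denominator is at least $(1-3\eta)(m-t)$. Hence
$$e_F\le(1+5\eta)\psi_m(\rho,t)+8\theta(\sigma^2+\rho)/\eta,$$
which implies the first claim.

In general, let $v=P_{T^\perp}(\beta-a)$. The vector $(X'v+\epsilon)P_TX$ has mean zero. Apply Bernstein's inequality on a net of the unit sphere of $T$ (Vershynin 2018). For $\kappa(h)$ large, with probability at least $1-4e^{-x}$, the sample second moment of $P_TX$ is at least $I/2$ on $T$, and the sample mean of $(X'v+\epsilon)P_TX$ has squared norm at most $\kappa(\sigma^2+\rho)(t+x)/(4m)$. Thus $e_F\le\psi_M(\rho,t)+\kappa\theta^2(\sigma^2+\rho)$, which again suffices.

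Finally, condition on $\hat\beta_F$. Bernstein's inequality gives $|\hat e_F-e_F|\le C_h\sqrt{x/m_1}\,(e_F+\sigma^2)$ with probability at least $1-2e^{-x}$. Here $\sqrt{x/m_1}\le2\theta/\eta$, so the second claim follows. A union bound over the list completes the proof. □

### B.2. Proof of Proposition 1

Rescale so that $r=1$. Fix $S$ and the $\mu_c$, which the procedure does not use. Put
$$W_0=\mathbb E(\beta-\mu_c)(\beta-\mu_c)',\qquad G=\mathbb E(\beta-g)(\beta-g)'.$$
By (3), it suffices to bound the left side of (2) by $\Theta(W_0)+O(\eta)$. We may therefore assume that $\Theta(W_0)\le1$, and we may ignore events of probability $O(\eta)$. By (1), $\operatorname{tr}G\le3$.

*Step 1: Localize the pilots.* Draw $n_0$ copies, where $n_0$ is a sufficiently large polynomial. Apply the notation of Appendix A.2 to a pair $(U,c)$ drawn uniformly from the sampled pairs $(g,c)$. By Chebyshev's inequality, with probability at least $1-\eta$,
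$$\bar W:=\mathbb E(U-\mu_c)(U-\mu_c)'\preceq2W_0+2G+(\gamma/d)I .$$
In particular, $\Theta(\bar W)\le9$.

The posterior of $U$ given $Z_\Lambda$ is an explicit distribution on $n_0$ known points. Simulation therefore gives $\hat V(\Lambda)\succeq0$ with $V(\Lambda)\preceq\hat V(\Lambda)\preceq V(\Lambda)+(\gamma/d)I$, with any inverse polynomial failure probability. Set
$$\tau=32\gamma\eta^{-1}\log k,\qquad J=2\lceil d\log_2(1+R^2/\gamma)\rceil .$$
Starting from $\Lambda_0=0$, compute
$$A_j=\hat V(\Lambda_j)+\gamma I,\qquad\Lambda_{j+1}=\Lambda_j+(\tau/J)A_j^{-1}.$$
Let $V_0=\hat V(\Lambda_J)$, $A=V_0+\gamma I$, and $\Gamma=\sqrt\gamma A^{-1/2}$. Note that $\Gamma\preceq I$.

For $\Lambda$ on the segment from $\Lambda_j$ to $\Lambda_{j+1}$, we have $A_j\succeq W(\Lambda)+\gamma I$. By (4),
$$\gamma\operatorname{tr}[W(\Lambda)A_j^{-1}]\le\Theta(W(\Lambda))\le\Theta(\bar W)\le9. \tag{6}$$
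Integrating (5) gives
$$\mathcal I(U;Z_{\Lambda_J})\le\log k+9\tau/(2\gamma)\le145\eta^{-1}\log k. \tag{7}$$

Call step $j$ *calm* if $V(\Lambda_j)+\gamma I\preceq2(V(\Lambda_{j+1})+\gamma I)$. Any other step at least halves $\det(V(\Lambda_j)+\gamma I)$. This determinant is nonincreasing and lies in $[\gamma^d,(R^2+\gamma)^d]$. So at least half of the steps are calm, and their total duration is at least $\tau/2$.

Since $\mathcal I(c;Z_{\Lambda_J})\le\log k$, the second identity in (5) yields a calm step $j$ and a point $\Lambda$ on its segment with
$$\gamma\operatorname{tr}[B(\Lambda)A_j^{-1}]\le4\gamma\log k/\tau=\eta/8. \tag{8}$$
At most $\eta/\gamma$ eigenvalues of $A_j^{-1/2}B(\Lambda)A_j^{-1/2}$ exceed $1/8$. Thus $B(\Lambda)\preceq A_j/8+\Xi$ for some $\Xi\succeq0$ of rank at most $\eta/\gamma$. Calmness gives
$$A_j\preceq4(V(\Lambda)+\gamma I)\preceq4(\bar W+\gamma I)+A_j/2+4\Xi. \tag{9}$$
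Hence $A_j\preceq8(\bar W+\gamma I+\Xi)$. Because $A\preceq2A_j$,
$$A\preceq32(W_0+G+\Xi+\gamma I). \tag{10}$$

By (6) and (8), $\gamma\operatorname{tr}[V(\Lambda)A_j^{-1}]\le10$. The first inequality in (9), together with (4), then gives $\Theta(V(\Lambda))\le80$. By monotonicity and (4),
$$\operatorname{tr}[\Gamma V(\Lambda_J)\Gamma]\le80,\qquad\operatorname{tr}[\Gamma V_0\Gamma]\le81. \tag{11}$$

*Step 2: Choose coarse centers.* Simulate $K$ independent copies of $Z_{\Lambda_J}$, and let $a_1,\dots,a_K$ be the corresponding posterior means. For a pilot $g$, let $a(g)$ be the center minimizing $\|\Gamma(g-a)\|$. Call $g$ *covered* if $\|\Gamma(g-a(g))\|^2\le80/\eta^2$.

By (11), $\|\Gamma(U-\mathbb E[U\mid Z_{\Lambda_J}])\|^2$ exceeds $80/\eta^2$ with probability at most $\eta^2$. Apply Lemma 2 to the indicator of this event, with $Q$ the law of $Z_{\Lambda_J}$, the bound (7), and $\theta=\eta^2$. For $K=k^{O(\eta^{-3})}$, the expected uncovered fraction of the sample is at most $3\eta^2$.

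The covered set is a union of $K$ ellipsoids. Such unions have VC dimension $O(Kd^2\log(2K))$ (Blumer et al. 1989), and $K$ does not depend on $n_0$. By Markov's inequality and uniform convergence, except on an event of probability $O(\eta)$, a fresh pilot is uncovered with probability at most $2\eta$. We now fix the outcome of Steps 1 and 2.

*Step 3: Localize the remaining error.* For a fresh copy, split the observations into blocks and subtract $X'g$ from the responses. Lemma 3, with $u=\beta-g$, gives vectors $\xi_j^0$ that are i.i.d. given $(\beta,g)$. Define
$$\tilde\beta=g+\mathbb E[\xi^0_1\mid\beta,g],\qquad\Delta=\tilde\beta-\beta .$$
If $\|u\|^2\le2$, then $\|\Delta\|\le\eta$. Otherwise, $\|\Delta\|^2\le(3+\|u\|)^2\le11\|u\|^2$. By (1), $\mathbb E\|\Delta\|^2\le12\eta^2$. The matrix
$$W_1=(1+\eta)W_0+(2/\eta)\,\mathbb E\Delta\Delta'$$
dominates $\mathbb E(\tilde\beta-\mu_c)(\tilde\beta-\mu_c)'$, and $\Theta(W_1)\le\Theta(W_0)+25\eta$.

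We apply Appendix A.2 again, now to
$$U=(\tilde\beta-a(g))\,\mathbf 1\{g\text{ covered}\}.$$
The label is $(c,a(g))$ for covered pilots, with one extra value for the others. Put $\lambda=2\eta^{-2}\log(kK+1)$, $Z=\sqrt\lambda\,\Gamma U+N$, and $V=\mathbb E\operatorname{Cov}(U\mid Z)$. By (5), there is $t\le\lambda$ such that $B=B(t\Gamma^2)$ satisfies
$$\operatorname{tr}(\Gamma B\Gamma)\le\eta^2,\qquad V\preceq V(t\Gamma^2)\preceq W_1+B. \tag{12}$$

The vectors $\Gamma(g-a(g)+\xi_j^0)\,\mathbf 1\{g\text{ covered}\}$ are observable. They have conditional mean $\Gamma U$ and conditional second moment matrix at most $HI$, where $H=200/\eta^2$. Divide them by $\sqrt H$ and apply Lemma 4 with parameters $\lambda H$ and $\eta^3/H$. The number of blocks needed is $\log k$ times a function of $\eta$, so $m_1$ observations suffice for $C_1$ large. Undoing the scaling, we obtain $\hat V\succeq0$ and $\hat\varphi$ with
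$$\|\Gamma(\hat V-V)\Gamma\|_*\le\eta^3,\qquad\mathbb E\big\|\Gamma\big(\hat\varphi(Z)-\mathbb E[U\mid Z]\big)\big\|\le\eta^3. \tag{13}$$

*Step 4: Choose the subspace.* Let $V^*=\hat V+\eta^2V_0$ and $P=P_{V^*}$. The output $T$ is the kernel of $P$. By (11)–(13),
$$V^*\preceq W_1+B^*\quad\text{for some }B^*\succeq0\text{ with }\operatorname{tr}(\Gamma B^*\Gamma)\le83\eta^2 .$$

Put $W_2=W_1+\eta G+\Xi$. Subadditivity gives $\Theta(W_2)\le\Theta(W_0)+29\eta$. By (10), $A\preceq(32/\eta)(W_2+\gamma I)$. So (4) gives $P_{W_2}\preceq(64/\eta)\Gamma^2$. Using the projector $P_{W_2}$ in (3),
$$\Theta(V^*)\le\Theta(W_2+B^*)\le\Theta(W_2)+\operatorname{tr}(P_{W_2}B^*)\le\Theta(W_0)+O(\eta).$$

Since $V^*+\gamma I\succeq\eta^2A$, inequality (4) also gives $P\preceq2\eta^{-2}\Gamma^2$. With (13), this yields
$$\operatorname{tr}(PV)+\gamma\dim T\le\Theta(V^*)+\operatorname{tr}[P(V-\hat V)]\le\Theta(W_0)+O(\eta). \tag{14}$$

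*Step 5: Choose the final centers.* For $\omega=(\beta,g)$, define
$$\ell(\omega,z)=\min\big\{1,\ \|P(\beta-a(g)-\hat\varphi(z))\|^2+\gamma\dim T\big\}.$$
For a covered pilot,
$$\beta-a(g)-\hat\varphi(Z)=(U-\mathbb E[U\mid Z])-\Delta+(\mathbb E[U\mid Z]-\hat\varphi(Z)).$$
After applying $P$, the first term has mean square $\operatorname{tr}(PV)$. The other two have mean norm $O(\eta)$, by the bound on $\Delta$, (13), and $P\preceq2\eta^{-2}\Gamma^2$. For $y\ge0$, the map $x\mapsto\min\{1,\|x\|^2+y\}$ is 2-Lipschitz. Step 2 and (14) therefore give $\mathbb E\ell(\omega,Z)\le\Theta(W_0)+O(\eta)$.

Finally, $\mathrm{KL}(P_{Z|\omega}\|N(0,I))\le\lambda H/2$. Draw $K'=k^{O(\eta^{-8})}$ standard Gaussian vectors $N_j$, and output
$$\mathcal A=\{a_i+\hat\varphi(N_j):\ i\le K,\ j\le K'\}.$$
Lemma 2 with $\theta=\eta$ gives (2). For fixed $\eta$, every sample size above is polynomial in $d$, $k$, and $1+R^2/\gamma$, and the running time is polynomial in these and $m_1$. □

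### B.3. Proof of Theorem 1

Fix a structure with $s=\dim S\le(1-\delta)M$, and let $\mu_c$ be its cluster means. Write $\psi^*=\psi_M(\rho(S,\mathcal C),s)$ and $\alpha=1-s/M\in[\delta,1]$. We first suppose that every draw of an item comes with fresh data.

*Constants.* For $C_3\ge2$ and $m\ge C_3^2L$, we have $\varsigma\le\sigma^2$, $R^2/\varsigma\le e^{2L}$, $j_0=O(L/\eta)$, and $r_j\le7R^2$. Put $\pi_0=\eta\varsigma/(R^2(j_0+1))$. Choose $C_2$, independently of $C_3$, so that the list never has more than $e^{C_2L}$ flats and
$$7R^2e^{-C_2L}\le\eta^2\varsigma\pi_0. \tag{15}$$
Then choose $C_3$ large enough for Lemma 1. Since $\sigma^4/r_j^2\le m/(C_3^2L)$, a large $C_3$ also gives the conditions $\gamma\le r_j$ and $m_1\ge C_1(1+\sigma^4/r_j^2)\log k$ of Proposition 1.

*One round.* Fix the current list. For an independent test item, let $E=\min_Fe_F$, and let $r$ be the level of its stratum. On the event of Lemma 1,
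$$(1-\eta)(E+\varsigma)\le r\le(1+\eta)^2(E+\varsigma),\qquad\|g-\beta\|^2\le2r. \tag{16}$$

Call a stratum *large* if its probability is at least $\pi_0$. By (15) and (16), condition (1) holds conditionally on a large stratum. The reserved observations remain fresh under this conditioning. A polynomial batch size gives each large stratum enough items with probability at least $1-\eta$.

For $\gamma=(\sigma^2+r)/M$ and $t<M$, direct calculation gives
$$r-\rho-\gamma t=(1-t/M)\big(r-\psi_M(\rho,t)\big). \tag{17}$$
If $t>(1-\eta)M$, the left side is at most $\eta r$. So discarding such flats in Step 4 of Algorithm 1 costs at most $\eta r$.

Let $\psi^+(\beta)$ be the minimum of $\psi_M(\operatorname{dist}^2(\beta,F),\dim F)$ over the flats added in this round, or $+\infty$ if there are none. Let $\rho_j$ be the mean of $\operatorname{dist}^2(\beta,\mu_c+S)$ in stratum $j$. For a large stratum, (2) and (17) imply
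$$\mathbb E\big[(r_j-\psi^+(\beta))_+\mid j\big]\ge\alpha\big(r_j-\psi_M(\rho_j,s)\big)-O(\eta r_j). \tag{18}$$

Let $E^+\le E$ be the test item's least error under the enlarged list. On the event of Lemma 1 for that list, (16) gives
$$E-E^+\ge(r-\psi^+(\beta))_+-O(\eta r)-2\varsigma .$$
Take expectations and use (18). The complement of that event and the strata that are not large contribute $O(\varsigma)$. Because $\psi_M$ is affine in $\rho$, the average of $\psi_M(\rho_j,s)$ over strata is $\psi^*$. Using (16) once more, we obtain, for an absolute constant $c_0\ge1$,
$$\mathbb EE^+\le(1-\alpha+c_0\eta)\,\mathbb EE+\alpha\psi^*+c_0\varsigma .$$

*Iteration.* Take $\eta=\delta^2/(8c_0)$. The coefficient of $\mathbb EE$ is at most $1-\delta/2$, and $\alpha/(\alpha-c_0\eta)\le1+\delta/4$. Initially $E\le R^2$. After $\lceil4L/\delta\rceil$ rounds,
$$\mathbb EE\le(1+\delta/4)\psi^*+O(\varsigma/\delta).$$
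By Lemma 1 and (15), the final pilot satisfies
$$\mathbb E\|g-\beta\|^2\le\frac{1+\eta}{1-\eta}(\mathbb EE+\varsigma)+\varsigma\le(1+\delta)\psi^*+O(\varsigma/\delta).$$

*Finite catalog.* Since $R^2/\gamma\le mR^2/\sigma^2$, the total number $n_2$ of draws is polynomial in $d$, $k$, $m$, and $R/\sigma$. When these draws and a uniform test index are all distinct, the actual experiment has the same law as the one with fresh data. The risks therefore differ by at most $4R^2(n_2+1)^2/n$, which is at most $\varsigma$ for $C$ large. Each item is fitted to polynomially many flats, which gives the operation count. □

### B.4. Proof of Corollary 1

Fix an aggregated estimator with structure $(S,\mathcal C)$, and let $s=\dim S$. For $C$ large, $s\le m-2$. Split the design of item $i$ into independent Gaussian blocks $X_i^S$ and $X_i^\perp$. Let $Q_i$ project onto the orthogonal complement of the column space of $X_i^S$.

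After minimizing over the item-level coefficients, the fitted centers $\hat\mu_c\in S^\perp$ depend only on the Gram matrices of $Q_i(X_i^\perp,\epsilon_i)$. We break any ties using these matrices alone. They are independent of the $X_i^S$. Given the $X_i^S$, they are also independent of $(X_i^S)^+(X_i^\perp,\epsilon_i)$, where $+$ denotes the pseudoinverse.

With $v_i=P_{S^\perp}\beta_i-\hat\mu_{\mathcal C(i)}$, the squared error of item $i$ is $\|v_i\|^2+\|(X_i^S)^+(X_i^\perp v_i+\epsilon_i)\|^2$. By the inverse Wishart formula, the second term has mean $(\sigma^2+\mathbb E\|v_i\|^2)\,s/(m-s-1)$. Since $n^{-1}\sum_i\|v_i\|^2\ge\rho(S,\mathcal C)$,
$$\mathsf e(\mathrm{Agg})\ge\sigma^2+\psi_m(\rho(S,\mathcal C),s).$$
Apply Theorem 1 with $\delta/2$, and take $m/L$ large enough that its remainder is at most $\delta\sigma^2$. □

### B.5. Proof of Proposition 2

(a) Let $x^2=\min\{R^2,\sigma^2\log k/(2m)\}$. Give each item an independent uniform label, and let its coefficient be $x$ times the corresponding coordinate vector. The data carry information at most $mx^2/(2\sigma^2)\le\frac14\log k$ about a given label. By Fano's inequality, the center nearest to $\hat\beta_i$ is wrong with probability at least $1/2$. The squared error is then at least $x^2/2$.

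(b) Draw $\beta_1$ uniformly from the sphere of radius $R$, and set all other coefficients to zero. By symmetry, the component of $\beta_1$ orthogonal to its $m$ feature vectors has posterior mean zero. Its expected squared norm is $R^2(1-m/d)\ge R^2/2$.

(c) Take $p$ points in $\{0,1\}^q$ with optimal average $k$-means cost $\rho^*$. We may assume that $p$ is large and that $\rho^*>0$, so $\rho^*\ge1/(2p)$. Set $R=\sqrt q$ and $\sigma=1/p$, and choose a polynomial $m\ge CL$. Replace each coordinate by $mp$ copies scaled by $(mp)^{-1/2}$, which preserves distances. Repeat the points equally often to reach the required $n$, and simulate Gaussian data.

Making fewer than $m$ features item-level reduces the bias of any partition by at most a fraction $1/p$. The returned partition therefore satisfies
$$\sigma^2+(1-1/p)\,\rho(\{0\},\mathcal C)\le(1+\delta)(\sigma^2+\rho^*).$$
For large $p$, its cluster means have average cost at most $(1+2\delta)\rho^*$ on the original points. □
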